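# Exact Trade-offs Between Nominal and Robust Performance in Concave Resource Allocation Problems with Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract** Stubborn agents occupy resources without contributing to them, and they can severely degrade the equilibria of a distributed system. For covering problems with arbitrarily many agents, Ferguson and Marden determined the trade-off between the price of anarchy without stubborn agents and with at most $m$ of them. In this work, we determine this trade-off for the class of nondecreasing concave welfare functions of curvature at most $c\in(0,1]$, for every $m$ and every bound $n\ge 2$ on the number of agents. When agents share their local utility rules, one explicit inequality describes the attainable pairs of guarantees. For $c=1$, we optimize the guarantees for all $m$ jointly: the Pareto frontier is a one-parameter family, attained by rules that do not depend on $m$, and local rules that depend on agents' identities cannot improve on it. Curvature changes the trade-off qualitatively. With arbitrarily many agents, the nominal cost of optimal robustness rises to $1/2-1/e$ when $c=1$, while for each fixed $c<1$ it is positive but at most $1/(e\,m!)$ for large $m$.

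**Keywords** Price of anarchy · Utility design · Stubborn agents · Curvature · Multi-agent systems

## 1 Introduction

A large allocation problem can be distributed by giving each agent a utility function and letting the agents respond to one another. The quality of such a design is measured by its price of anarchy, the fraction of the optimal welfare that every equilibrium retains. These guarantees usually presume that an agent seen at a resource is working there. A defective agent that remains visible violates this presumption and can drive the others away from valuable resources.

In this work, we ask how well a single utility design can perform both with and without such *stubborn* agents. The model is due to Ferguson and Marden [2]. Their main theorem gives the Pareto frontier between the two guarantees under four restrictions: the welfare is of covering type, the number of agents is unbounded, the design is tuned to one bound $m$ on the number of stubborn agents, and all agents use the same rule. They list closed-form solutions beyond covering as an open problem, and they note that it is unknown whether player-specific utilities help.

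The nominal problem is well understood. In [3], Gairing finds the optimal rule for covering, with guarantee $1-1/e$, and the authors of [7] compute optimal rules for general welfare functions by linear programming. In [1], the authors show that $1-c/e$ is optimal over concave welfare functions of curvature at most $c$. Other trade-offs in covering games concern the price of stability [8] and transient performance [5], where Pareto-optimal rules are also obtained from a recursion. Recent work treats agents that cannot observe one another, through linear programs that allow different rules for different agents [11] and through randomized learning [4]. None of these works other than [2] considers stubborn agents.

Our results address each of the four restrictions. In Sect. 3, we show how one scalar rule yields a design for every concave welfare function. We also determine, within an additive 1, the reciprocal of the optimal robust guarantee of each individual concave function. In Sect. 4.1, Theorem 1 gives the exact frontier of shared rules for every curvature class and population bound. It contains both the frontier of [2] and the bound $1-c/e$ of [1]. In Sect. 4.2, Theorem 2 treats all values of $m$ at once for $c=1$, and its converse covers player-specific and identity-based local rules. This answers the question of [2] on player-specific utilities for the covering problems studied there.

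## 2 Preliminaries

Fix $n\in\{2,3,\dots,\infty\}$. A game has at most $n$ nominal agents, where $n=\infty$ permits any finite number, and a finite resource set $\mathcal R$. Agent $i$ chooses $a_i\in\mathcal A_i\subseteq 2^{\mathcal R}$, and $|a|_r$ is the number of nominal agents on resource $r$. The system welfare is

$$W(a)=\sum_{r\in\mathcal R}w_r(|a|_r).$$

For $c\in(0,1]$, write $b=1-c$. The class $\mathcal W_c$ consists of the functions $w$ on the integers $0\le x\le n$ with $w(0)=0$ whose increments $\Delta(j)=w(j)-w(j-1)$ are nonincreasing and satisfy $\Delta(j)\ge b\,w(1)\ge0$. These are the nondecreasing concave functions of *curvature at most $c$*. In particular, $\mathcal W_1$ contains every nondecreasing concave function that vanishes at zero. In a *covering game*, each $w_r$ is a multiple of $\min\{x,1\}$.

There are also at most $m$ stubborn agents, each occupying a fixed set of resources and producing no welfare. Let $d_r\le m$ be their number on $r$. A *common design* $\mathcal F$, the kind studied in [2], assigns a rule $f_r=\mathcal F(w_r)\ge0$ to each welfare function, and

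$$U_i(a)=\sum_{r\in a_i}f_r(|a|_r+d_r).$$

These games have pure Nash equilibria by Rosenthal's potential argument [9].

Some of our impossibility results allow two richer kinds of design, in which utilities remain sums of nonnegative payoffs over the selected resources.

- In a *player-specific design*, the nominal agents are numbered $1,2,\dots$ up to $n$, and the rule $f_r$ may also depend on $i$. Common designs are a special case.
- In an *identity-based design*, all agents carry distinct positive integer labels, and any labels may turn out to be nominal or stubborn. The payoff of $i$ on $r$ may depend on $w_r$, on $i$, and on the set of labels present on $r$.

For a given class of welfare functions, $\mathrm{PoA}^m(\mathcal F)$ denotes the infimum of $W(a)/\max_{a'}W(a')$. It is taken over all games with positive optimal welfare and at most $m$ stubborn agents, and over all their pure Nash equilibria $a$. It is nonincreasing in $m$. We call $\mathrm{PoA}^0$ the *nominal* guarantee and $\mathrm{PoA}^m$ the *robust* guarantee.

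Throughout, $t^+=\max\{t,0\}$, $\pi_0=1$, and for $j\ge1$,

$$\langle j\rangle=\min\{j,n\},\qquad \omega_j=b\langle j\rangle+c,\qquad \pi_j=\frac1{\langle1\rangle\cdots\langle j\rangle},\qquad T(j)=\frac1{\pi_{j-1}}\sum_{i\ge j}\pi_i .$$

When $n=\infty$, we have $T(j)=(j-1)!\sum_{i\ge j}1/i!$ and $T(1)=e-1$. Up to scaling, $T$ is Gairing's rule [3].

## 3 Robust Utility Design

### 3.1 Stubborn Agents and Concave Welfare

We use the basis of [1, Lemma 2], namely $V_k(x)=bx+c\min\{x,k\}$ together with $V_\infty(x)=x$. For $w\in\mathcal W_c$, set

$$\eta_k=\frac{\Delta(k)-\Delta(k+1)}{c}\quad(1\le k<n),\qquad \eta_\infty=w(1)-\sum_{1\le k<n}\eta_k .$$

These coefficients are nonnegative, and comparing increments shows that $w=\sum_{k<n}\eta_kV_k+\eta_\infty V_\infty$.

In [1], a separate rule is derived for each $V_k$. Here we stretch a single rule $f$, so that on $V_k$ every $k$ agents count as one. This gives the common design

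$$\mathcal F[f](w)(j)=\sum_{1\le k<n}\eta_k\,f(\lceil j/k\rceil)+\eta_\infty f(1).\tag{1}$$

The following proposition reduces the analysis of this design to inequalities in one variable.

**Proposition 1** *Let $f:\{1,2,\dots\}\to\mathbb R_{\ge0}$ be nonincreasing, and let $m\ge0$ and $\alpha,M>0$. Suppose that*

(i) *$f(m+1)\ge\alpha$, and $f(j)\ge\alpha b$ for all $j$;*

(ii) *$\langle j\rangle f(j)+(\alpha-f(j+1))^+\le M\omega_j$ for all $j$;*

(iii) *either $m=0$, or $f(j)\ge Mb$ for all $j$.*

*Then $\mathrm{PoA}^m(\mathcal F[f])\ge\alpha/M$ on $\mathcal W_c$.*

The proof appears in Appendix A.

### 3.2 Individual Welfare Functions and Failure-Prone Agents

The exact results of Sect. 4 are worst cases over a curvature class. For one known welfare function, the optimal robust guarantee can be located closely using the equal-share rule, whose nominal performance is studied in [6].

**Proposition 2** *Let $w\in\mathcal W_1$ with $w(1)=1$, and put $\beta=w(\langle m+1\rangle)/\langle m+1\rangle$. On games whose welfare functions are positive multiples of $w$, no player-specific design has $\mathrm{PoA}^m>\beta$. The rule $f_r(j)=w_r(\langle j\rangle)/\langle j\rangle$ has $\mathrm{PoA}^m\ge\beta/(1+\beta)$.*

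The proof appears in Appendix A.

Suppose that nominal agents also fail independently with a known probability $p<1$, as in [2]. The expected welfare of a resource is then $\bar w(x)=\mathbb E\,w(\mathrm{Bin}(x,1-p))$. Its increments are $(1-p)\,\mathbb E\,\Delta(1+\mathrm{Bin}(x,1-p))$, so $\bar w\in\mathcal W_c$ whenever $w\in\mathcal W_c$. All guarantees attained below therefore apply when both kinds of defect are present, a setting examined numerically in [2]. For covering with $n>m$, Proposition 2 shows that the reciprocal of the optimal guarantee lies between $(m+1)(1-p)/(1-p^{m+1})$ and that quantity plus one.

## 4 Efficacy of Robust Design

### 4.1 Performance Trade-off Under Bounded Curvature

We first describe which pairs of a nominal guarantee $\rho$ and a robust guarantee $\sigma$ are attainable. Since $\mathrm{PoA}^0\ge\mathrm{PoA}^m$, it suffices to consider $\sigma\le\rho$. Define

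$$\rho_m^\star=1-\frac{c}{1+T(m+1)},\qquad h_\sigma(j)=b+\min\Big\{\frac c{\langle j\rangle},\,(1-\sigma)T(j)\Big\},$$

$$\ell_\rho(j)=b+(1-\rho)T(j)-\frac{(1+T(1))(\rho_0^\star-\rho)}{\pi_{j-1}} .$$

After suitable scalings, robustness forces a rule to lie below $h_\sigma$, and nominal performance forces it to lie above $\ell_\rho$. The room between the two is measured by

$$\kappa=\inf\{h_\sigma(j)/\ell_\rho(j):\ \ell_\rho(j)>0\}.$$

**Theorem 1** *Fix $n\in\{2,\dots,\infty\}$, $c\in(0,1]$, $m\ge0$ and $0<\sigma\le\rho<1$. Put $\delta_j=\min\{\omega_j-\sigma,\ \kappa(\omega_j-\rho)\}$. A common design with $\mathrm{PoA}^0\ge\rho$ and $\mathrm{PoA}^m\ge\sigma$ on $\mathcal W_c$ exists if and only if*

$$\sum_{j>m}\pi_j\,\delta_j\ \ge\ \sigma\,\pi_m .\tag{2}$$

*When (2) holds, both guarantees are realized by $\mathcal F[f^\star]$, where*

$$f^\star(j)=\frac1{\pi_{j-1}}\inf_{J\ge j}\Big(\sum_{i=j}^{J-1}\pi_i\delta_i+\pi_J\omega_J\Big).\tag{3}$$

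*If $n=\infty$, then (2) is also necessary for player-specific designs.*

The proofs of Theorem 1 and of the next two corollaries appear in Appendix B. The first corollary gives the robust endpoint of the frontier.

**Corollary 1** *For every $n$, $c$ and $m$, the largest value of $\mathrm{PoA}^m$ on $\mathcal W_c$ is*

$$\rho^\star_m=1-\frac{c}{1+T(m+1)}.$$

*It is attained by a common design, and no player-specific or identity-based design exceeds it.*

For $m=0$ and $n=\infty$, this is the value $1-c/e$ of [1]. For $n=\infty$ and $m\ge1$, we next consider the nominal price of insisting on optimal robustness:

$$L_m=\rho_0^\star-\sup\{\mathrm{PoA}^0(\mathcal F):\ \mathcal F\text{ common},\ \mathrm{PoA}^m(\mathcal F)=\rho_m^\star\}.$$

For covering, the frontier of [2] has $L_m$ increasing from $0$ to $1/2-1/e$. By Theorem 2 below, the same holds on $\mathcal W_1$. Every curvature bound below one behaves differently.

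**Corollary 2** *Let $n=\infty$ and $0<c<1$. Then $L_m>0$ for every $m\ge1$. There is an $m_0$, depending on $c$, such that $L_m\le1/(e\,m!)$ for all $m\ge m_0$.*

The effect is already visible for small $m$. The table lists the two endpoints $(\mathrm{PoA}^0,\mathrm{PoA}^2)$ of the frontier for $n=\infty$, rounded to three digits.

| Curvature | Best nominal design | Best robust design |
|---|---|---|
| $c=1$ | $(0.632,\ 0.254)$ | $(0.590,\ 0.304)$ |
| $c=1/2$ | $(0.816,\ 0.580)$ | $(0.815,\ 0.652)$ |

### 4.2 An Unknown Number of Stubborn Agents

A designer who does not know $m$ must weigh the entire sequence $(\mathrm{PoA}^0,\mathrm{PoA}^1,\dots)$. For $c=1$, this problem with infinitely many objectives has a one-parameter solution. Let $S_0=n/(n-1)$, with $S_0=1$ if $n=\infty$, and define

$$f_S(j)=\min\Big\{T(j),\frac S{\langle j\rangle}\Big\},\qquad P_m(S)=\frac{f_S(m+1)}{\max\{S,\ 1+f_S(m+1)\}} .$$

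**Theorem 2** *Let $c=1$ and $n\in\{2,\dots,\infty\}$.*

(i) *For each $S\in[S_0,T(1)]$, the design $\mathcal F[f_S]$ satisfies $\mathrm{PoA}^m=P_m(S)$ for all $m\ge0$ simultaneously, both on $\mathcal W_1$ and on covering games.*

(ii) *For every common, player-specific or identity-based design, there is one $S\in[S_0,T(1)]$ such that $\mathrm{PoA}^m\le P_m(S)$ for all $m\ge0$, already on covering games.*

(iii) *For distinct $S,S'\in[S_0,T(1)]$, neither of the sequences $(P_m(S))_m$ and $(P_m(S'))_m$ dominates the other.*

*These sequences therefore form the entire Pareto frontier.*

The proof appears in Appendix C.

To recover [2, Theorem 2], take $n=\infty$, $m\ge1$ and $1+T(m+1)\le S\le e-1$. Then

$$P_0(S)=\frac S{1+S},\qquad P_m(S)=\frac{T(m+1)}S .$$

This is the curve of [2] under the substitution $S=(e-1)(1+t\Gamma_m)$, where $\Gamma_m=mT(m)/(e-1)-1$ and $t\in[0,1]$. (The numerator in Eq. (13) of [2] is printed as $\Gamma_m+\frac e{e-1}$. The value its proof yields is $\Gamma_m+\frac{e-2}{e-1}$, which we use.) At the two ends of this range, $f_S$ is a multiple of the corresponding rule of [2]. Theorem 2 shows that, for a given nominal guarantee, one design lies on all the curves of [2] that reach that guarantee, and that it does so for every concave welfare function.

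## 5 Conclusion

We have determined the trade-off between nominal and robust performance of common designs for every curvature class and population bound. For unrestricted curvature, the frontier is known for all numbers of stubborn agents at once, and personalized local rules do not enlarge it. Two questions are not settled here. One is the exact frontier of an arbitrary individual welfare function. The other is whether, for $c<1$, identity-based rules, or player-specific rules with finite $n$, can improve on (2); Corollary 1 shows that they cannot improve either guarantee taken alone.

## Appendix A: Proofs of Propositions 1 and 2

Guarantees are obtained from a smoothness inequality in the sense of [10].

**Lemma 1** *Let $\alpha,M>0$. Suppose that every pair $(w,f)=(w_r,f_r)$ of a common design has $f$ nonincreasing and satisfies*

$$\alpha w(z)-zf(x+d+1)+xf(x+d)\le Mw(x)\tag{A1}$$

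*for all integers $0\le x,z\le n$ and $0\le d\le m$, where the third term is zero if $x=0$. Then $\mathrm{PoA}^m\ge\alpha/M$.*

*Proof* Let $a$ be an equilibrium and $o$ an optimum, and put $x_r=|a|_r$ and $z_r=|o|_r$. By the equilibrium condition and monotonicity,

$$\sum_r x_rf_r(x_r+d_r)=\sum_iU_i(a)\ge\sum_iU_i(o_i,a_{-i})\ge\sum_rz_rf_r(x_r+d_r+1).$$

Summing (A1) over the resources gives $\alpha W(o)\le MW(a)$. $\square$

**Proof of Proposition 1** Inequality (A1) is linear in the pair $(w,f)$, so it suffices to verify it for each $V_k$ with the rule $f(\lceil\cdot/k\rceil)$. By (i) and (ii), $\alpha\le f(1)\le M$. This settles $V_\infty$, whose rule is the constant $f(1)$.

For finite $k$, put $\phi=f(\lceil(x+d+1)/k\rceil)$. The increments of $V_k$ equal $1$ up to $k$ and $b$ afterwards, and $\phi\ge\alpha b$. Hence

$$\alpha V_k(z)-z\phi\le k(\alpha-\phi)^+ .$$

If $x<k$, then $x+d+1\le k+m\le k(m+1)$, so $\phi\ge f(m+1)\ge\alpha$. The left side of (A1) is then at most $xf(1)\le Mx=MV_k(x)$.

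If $x\ge k$, put $q=\lceil(x+d)/k\rceil$ and $\xi=x/k$. Then $1\le\xi\le\langle q\rangle$ and $\phi\ge f(q+1)$. After division by $k$, it remains to prove

$$(\alpha-\phi)^++\xi\,(f(q)-Mb)\le Mc .\tag{A2}$$

At $\xi=\langle q\rangle$, this follows from (ii) with $j=q$. If $f\ge Mb$, the left side is nondecreasing in $\xi$, and we are done.

Otherwise $m=0$, so $q\le n$ and $q-1<\xi\le q$. If $\xi<q$, then $q\ge2$ and $\phi=f(q)$. With this value of $\phi$, (A2) also holds at $\xi=q-1$, by (ii) with $j=q-1$ and $f(q)\le f(q-1)$. Since (A2) is affine in $\xi$, it holds in between. Lemma 1 completes the proof. $\square$

Impossibility results rest on the next lemma. It adapts the two-action games and the duality argument of [7], with separate multipliers for different agents as in [11]. We write $f_i(Y)$ for the payoff of agent $i$ on a resource occupied by the set $Y\ni i$. For a player-specific design, this depends only on $i$ and $|Y|$.

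**Lemma 2** *Let $w\in\mathcal W_1$ with $w(1)=1$. Suppose that a design of any of the three kinds has $\mathrm{PoA}^m\ge\rho>0$ on games in which every resource has welfare function $w$. Fix a finite set $X$ of at most $n$ nominal agents and a set $D$ of $m$ stubborn agents. Then there are numbers $\lambda_i>0$ with*

$$\lambda_if_i(\{i\})\le1,\qquad\lambda_if_i(E\cup\{i\})\ge\rho\qquad(i\in X,\ E\subseteq D).\tag{A3}$$

*Moreover, let $X'\subseteq X$ have $\nu\ge2$ members, and read $\langle j\rangle$ as $\min\{j,\nu\}$ in this lemma. Let $g(j)$ be the average of $\lambda_if_i(A)$ over the pairs $i\in A\subseteq X'$ with $|A|=\langle j\rangle$. Then, for all $j\ge1$,*

$$\langle j\rangle g(j)\le w(\langle j\rangle),\qquad\langle j\rangle g(j)-g(j+1)\le w(\langle j\rangle)-\rho .\tag{A4}$$

*Proof* A *type* is a triple $\tau=(A,B,E)$ with $A,B\subseteq X$ and $E\subseteq D$. Given nonnegative integers $\theta_\tau$, create $\theta_\tau$ resources of each type and place the stubborn agents $E$ on them. Agent $i$ has two actions: $a_i$ consists of the resources with $i\in A$, and $o_i$ of those with $i\in B$. Set

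$$u_{i\tau}=\mathbf 1_{i\in A\setminus B}\,f_i(A\cup E)-\mathbf 1_{i\in B\setminus A}\,f_i(A\cup E\cup\{i\}).$$

The profile $a$ is an equilibrium exactly when $\sum_\tau u_{i\tau}\theta_\tau\ge0$ for all $i$. Therefore

$$\sum_\tau u_{i\tau}\theta_\tau\ge0\ \ \forall i\quad\Longrightarrow\quad\sum_\tau\big(w(|A|)-\rho w(|B|)\big)\theta_\tau\ge0 .$$

A single resource of type $(\varnothing,\{i\},\varnothing)$ shows that $f_i(\{i\})>0$. Hence adding $\varepsilon>0$ to the weight of each type $(\{i\},\varnothing,\varnothing)$ makes all the premises strict. By rational approximation, scaling, and letting $\varepsilon\to0$, the implication holds for all real $\theta\ge0$.

Farkas' lemma now gives $\lambda_i\ge0$ such that, for every type,

$$\rho\,w(|B|)+\sum_i\lambda_iu_{i\tau}\le w(|A|).$$

The types $(\{i\},\varnothing,\varnothing)$ and $(\varnothing,\{i\},E)$ give (A3), and thus $\lambda_i>0$. Averaging over the types $(A,\varnothing,\varnothing)$ with $A\subseteq X'$ and $|A|=\langle j\rangle$ gives the first inequality in (A4).

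For the second inequality with $j<\nu$, average over the types $(A,\{i\},\varnothing)$ with $A\subseteq X'$, $|A|=j$ and $i\in X'\setminus A$. For $j\ge\nu$, it reads $(\nu-1)g(\nu)\le w(\nu)-\rho$, which follows by averaging over the types $(X',\{i\},\varnothing)$ with $i\in X'$. $\square$

**Proof of Proposition 2** Suppose a player-specific design has $\mathrm{PoA}^m\ge\rho>0$. Apply Lemma 2 with $X'=X$ of size $\min\{n,m+2\}$. Then (A3) and (A4) give $\rho\le g(m+1)\le\beta$.

For the lower bound, we verify (A1) for $f(j)=w(\langle j\rangle)/\langle j\rangle$ with $\alpha=\beta$ and $M=1+\beta$. This rule is nonincreasing, so $xf(x+d)\le w(x)$. Put $s=\langle m+1\rangle$ and $t=\langle x+m+1\rangle$. Then $f(x+d+1)\ge w(t)/t$ and $0\le t-s\le x\le t$.

If $z\ge t$, then $\beta w(z)\le w(z)\le zw(t)/t$. If $z<t$, we use $z\ge w(z)$ and $w(t)\ge w(s)=\beta s$ to obtain

$$\beta w(z)-z\frac{w(t)}t\le\beta w(z)\Big(1-\frac st\Big)\le\beta x\frac{w(t)}t\le\beta w(x).$$

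In both cases (A1) holds. $\square$

## Appendix B: Proof of Theorem 1

We begin with some elementary facts. The series $T(j)=\sum_{i\ge j}1/(\langle j\rangle\cdots\langle i\rangle)$ shows that $T$ is nonincreasing and that

$$\langle j\rangle T(j)=1+T(j+1),\qquad\lim_{j\to\infty}\big(1+T(j)\big)=S_0 .\tag{B1}$$

It also shows that, as $n\to\infty$, each $T(j)$ converges to its value for $n=\infty$.

Next, $\pi_i\langle i\rangle=\pi_{i-1}$. For bounded $u$ and $e_i=O(i)$, telescoping therefore gives

$$\langle i\rangle u(i)-u(i+1)\le e_i\ \ \forall i\quad\Longrightarrow\quad\pi_{j-1}u(j)\le\sum_{i\ge j}\pi_ie_i .\tag{B2}$$

The same telescoping, with $\omega_i-\sigma=b(\langle i\rangle-1)+1-\sigma$, gives

$$\sum_{i\ge j}\pi_i(\langle i\rangle-1)=\pi_{j-1},\qquad\sum_{i\ge j}\pi_i(\omega_i-\sigma)=\pi_{j-1}\big(b+(1-\sigma)T(j)\big).\tag{B3}$$

Finally, substitution using (B1) shows that

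$$\ell_\rho(1)=\rho,\qquad\ell_\rho(j+1)=\langle j\rangle\ell_\rho(j)-(\omega_j-\rho).\tag{B4}$$

**Lemma 3**

(a) *For every $S>0$ and $j\ge1$, we have $\langle j\rangle f_S(j)-f_S(j+1)\le1$.*

(b) *Let $0\le\sigma\le1$. Every nonnegative sequence $u$ with $\langle j\rangle u(j)\le\omega_j$ and $\langle j\rangle u(j)-u(j+1)\le\omega_j-\sigma$ for all $j$ satisfies $u\le h_\sigma$. For $\sigma<1$, the sequence $h_\sigma$ itself satisfies these inequalities.*

(c) *Let $0<\sigma\le\rho<1$. If $\rho>\rho_0^\star$, then $\kappa=0$. Otherwise $1\le\kappa\le1/\rho$.*

*Proof* (a) If $f_S(j+1)=T(j+1)$, the claim follows from (B1). Otherwise $S=\langle j+1\rangle f_S(j+1)$, and the left side is at most

$$S-f_S(j+1)\le(\langle j+1\rangle-1)T(j+1)=1+T(j+2)-T(j+1)\le1 .$$

(b) The first inequality gives $u(j)\le b+c/\langle j\rangle$, so $u$ is bounded. The second gives $u(j)\le b+(1-\sigma)T(j)$ by (B2) and (B3). For the last claim, write $h_\sigma=b+(1-\sigma)f_{c/(1-\sigma)}$ and apply (a).

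(c) If $\rho>\rho_0^\star$, then $\ell_\rho(j)\to\infty$ while $h_\sigma\le1$. Otherwise (B4) gives $\ell_\rho\le\ell_{\rho_0^\star}=b+(1-\rho_0^\star)T$. Now $1-\rho_0^\star\le1-\sigma$, and

$$(1-\rho_0^\star)\langle j\rangle T(j)=c\,\frac{1+T(j+1)}{1+T(1)}\le c .$$

Thus $\ell_\rho\le h_\sigma$, which means $\kappa\ge1$. Taking $j=1$ gives $\kappa\le1/\rho$. $\square$

**Proof of Theorem 1**

*Part 1: Upper Bound.* Suppose a design attains both guarantees, and consider games in which every resource has welfare function $V_1$. Note that $V_1(\langle j\rangle)=\omega_j$. We claim that there are nonnegative sequences $g,g'$ and a number $K>0$ such that:

- $g=Kg'$;
- $g(m+1)\ge\sigma$, and $g$ satisfies the inequalities of Lemma 3(b) with parameter $\sigma$;
- $g'(1)\ge\rho$, and $g'$ satisfies those inequalities with parameter $\rho$.

For finite $n$ and a common design with rule $f$, apply Lemma 2 with $|X'|=|X|=n$, once with $m$ stubborn agents and once with none. The two resulting averages are positive multiples of $f(\langle\cdot\rangle)$, and (A3) and (A4) give the claim.

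For $n=\infty$ and a player-specific design, fix $N\ge m+2$ and apply Lemma 2 in the same two ways with $|X|=N^2$. By (A3), the multipliers satisfy $\lambda_i/\lambda_i'\in[\sigma,1/\rho]$. Splitting this interval into $N$ equal parts, we find a set $X'$ of $N$ agents whose ratios lie within $1/(\rho N)$ of some $K_N\in[\sigma,1/\rho]$.

The corresponding averages $g_N,g_N'$ take values in $[0,1]$, and $|g_N-K_Ng'_N|\le1/(\rho N)$. They satisfy $g_N(m+1)\ge\sigma$, $g_N'(1)\ge\rho$, and the required inequalities for $j<N$. Along a subsequence, $K_N$, $g_N$ and $g'_N$ converge pointwise, which proves the claim.

Now Lemma 3(b) gives $g\le h_\sigma$, and induction using (B4) gives $g'\ge\ell_\rho$. Hence $K\ell_\rho\le h_\sigma$, that is, $K\le\kappa$. Since $\omega_j>\rho$,

$$\langle j\rangle g(j)-g(j+1)\le\min\{\omega_j-\sigma,\ K(\omega_j-\rho)\}\le\delta_j .$$

By (B2), $\sigma\pi_m\le\pi_mg(m+1)\le\sum_{j>m}\pi_j\delta_j$, which is (2).

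*Part 2: Lower Bound.* Assume (2). Then $\kappa>0$, so $1\le\kappa\le1/\rho$ by Lemma 3(c). Call a real sequence $u$ *admissible* if

$$\langle j\rangle u(j)\le\min\{\omega_j,\ \delta_j+u(j+1)\}\qquad\forall j\ge1 .\tag{B5}$$

Separating the term $J=j$ in (3) shows that $f^\star$ satisfies (B5) with equality. Telescoping (B5) from $j$ to $J$ shows that every admissible $u$ satisfies $u\le f^\star$. We establish four properties of $f^\star$.

*(a) $f^\star\ge b$.* The constant $b$ is admissible, because $\kappa\ge1$ gives $\delta_j\ge b(\langle j\rangle-1)$.

*(b) $f^\star$ is nonincreasing.* Put $\Phi(j)=\pi_{j-1}^{-1}\sum_{i\ge j}\pi_i\delta_i$. Letting $J\to\infty$ in (3) gives $f^\star\le\Phi$. We have $\delta_j=\psi(\langle j\rangle-1)$, where

$$\psi(t)=\min\{bt+1-\sigma,\ \kappa(bt+1-\rho)\}$$

is concave and $\psi(0)\ge0$. Hence $(\langle j\rangle-1)\delta_i\le(\langle i\rangle-1)\delta_j$ for $i\ge j$. Summing over $i>j$ with weights $\pi_i$ and using (B3) yields

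$$(\langle j\rangle-1)\,\Phi(j+1)\le\delta_j .\tag{B6}$$

Thus $\langle j\rangle f^\star(j+1)\le\delta_j+f^\star(j+1)$. Also $f^\star(j+1)\le\omega_{j+1}/\langle j+1\rangle\le\omega_j/\langle j\rangle$. Equality in (B5) now gives $f^\star(j+1)\le f^\star(j)$.

*(c) $f^\star(m+1)\ge\sigma$.* Let $u=\min\{\Phi,\sigma\}$. If $\Phi(j+1)\le\sigma$, then

$$\langle j\rangle u(j)\le\langle j\rangle\Phi(j)=\delta_j+u(j+1).$$

Otherwise (B6) gives $\langle j\rangle u(j)\le\langle j\rangle\sigma\le\delta_j+\sigma=\delta_j+u(j+1)$. In both cases $\delta_j+u(j+1)\le\omega_j$, so $u$ is admissible. By (2), $u(m+1)=\sigma$.

*(d) $f^\star(1)\ge\kappa\rho$.* Since $\kappa\ge1$ and $\omega_j$ is nondecreasing, there is a $J_0\in\{1,2,\dots,\infty\}$ such that $\delta_j=\kappa(\omega_j-\rho)$ for $j<J_0$ and $\delta_j=\omega_j-\sigma$ for $j\ge J_0$. Let $u(j)=\kappa\ell_\rho(j)$ for $j<J_0$, and $u(j)=h_\sigma(j)$ for $j\ge J_0$.

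By the definition of $\kappa$, we have $\kappa\ell_\rho\le u\le h_\sigma$. Hence $\langle j\rangle u(j)\le\omega_j$. The other inequality in (B5) follows from (B4) when $j<J_0$, and from Lemma 3(b) when $j\ge J_0$. So $u$ is admissible, and $u(1)\ge\kappa\rho$.

We now apply Proposition 1 to $f^\star$ twice. With $m$ stubborn agents and $(\alpha,M)=(\sigma,1)$, its hypotheses follow from (a), (b), (c) and (B5). With no stubborn agents and $(\alpha,M)=(\kappa\rho,\kappa)$, they follow from (a), (b), (d), (B5) and $\kappa\rho\le1\le\kappa$. Thus $\mathrm{PoA}^m\ge\sigma$ and $\mathrm{PoA}^0\ge\rho$. $\square$

The following lemma handles personalized designs. It compares each agent's payoffs at two occupancy levels and then exchanges the roles of the nominal and the stubborn occupants.

**Lemma 4** *For a design of any of the three kinds, let $\rho_m$ be its $\mathrm{PoA}^m$ on games in which every resource has welfare function $V_1$. Then, for all $k,m\ge0$,*

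$$\rho_k\,\rho_m\le h_{\rho_k}(m+1)\,h_{\rho_m}(k+1).$$

*Proof* We may assume $\rho_k,\rho_m>0$, and we use these numbers only as lower bounds on the two guarantees. Such bounds remain valid with fewer nominal agents, so the case $n=\infty$ follows from the finite case by letting $n\to\infty$. They also remain valid with fewer stubborn agents, and $h_\sigma(j)$ is constant for $j\ge n$. We may therefore assume that $n$ is finite and $k,m\le n-1$.

For an identity-based design, draw disjoint sets $X$ and $D$ of sizes $n$ and $k$ uniformly from $\{1,\dots,2n-1\}$. Then draw $i\in X$ and a set $D'\subseteq X\setminus\{i\}$ of size $m$, both uniformly. Put

$$Q=\frac{f_i(D'\cup\{i\})}{f_i(D\cup\{i\})}.$$

The numerator and the denominator are positive by (A3).

Apply Lemma 2 to $X$ and $D$ with the guarantee $\rho_k$ and $X'=X$. By (A3), $\rho_kQ\le\lambda_if_i(D'\cup\{i\})$. Given $X$ and $D$, the right side has mean $g(m+1)$, which is at most $h_{\rho_k}(m+1)$ by (A4) and Lemma 3(b). Hence

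$$\rho_k\,\mathbb E[Q]\le h_{\rho_k}(m+1).$$

The triple $(\{i\},D,D')$ is uniform among disjoint triples of sizes $1,k,m$. Exchanging $k$ and $m$ therefore gives $\rho_m\,\mathbb E[1/Q]\le h_{\rho_m}(k+1)$.

For a player-specific design, the same two inequalities hold with $X=\{1,\dots,n\}$ fixed, $i$ uniform in $X$, and $Q=f_i(m+1)/f_i(k+1)$.

In either case, multiply the two inequalities and use $\mathbb E[Q]\,\mathbb E[1/Q]\ge1$. $\square$

**Proof of Corollary 1** Lemma 4 with $k=m$ gives $\rho_m\le b+(1-\rho_m)T(m+1)$, which rearranges to $\rho_m\le\rho_m^\star$. Conversely, take $\rho=\sigma=\rho_m^\star\le\rho_0^\star$ in Theorem 1. Then $\kappa\ge1$, so $\delta_j=\omega_j-\sigma$, and (2) holds with equality by (B3). $\square$

**Proof of Corollary 2** Let $\sigma=\rho_m^\star$ and $\sigma\le\rho\le\rho_0^\star$. By (B3), $\sum_{j>m}\pi_j(\omega_j-\sigma)=\sigma\pi_m$. Thus (2) holds exactly when $\delta_j=\omega_j-\sigma$ for all $j>m$. Since $\kappa\ge1$, it suffices to check this at $j=m+1$. So (2) is equivalent to

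$$K\ell_\rho(j)\le h_\sigma(j)\quad\forall j,\qquad\text{where }K=\frac{bm+1-\sigma}{bm+1-\rho}\ge1 .\tag{B7}$$

This is a closed condition on $\rho$. It fails at $\rho=\rho_0^\star$, because there $K>1$, while $\ell_\rho(j)$ and $h_\sigma(j)$ both tend to $b>0$. Hence $L_m>0$.

Now take $\rho=\rho_0^\star-1/(e\,m!)$ and put $\bar\ell=b+(1-\rho)T$, so that $\ell_\rho(j)=\bar\ell(j)-(j-1)!/m!$. As $m\to\infty$, we have $\sigma\to b$ and $K\to1$, while both $\rho$ and $\bar\ell(1)$ tend to $1-c/e\in(b,1)$. For large $m$, therefore, $\rho\ge\sigma$ and $K\bar\ell(1)\le1$. For $j>m$, this gives $\ell_\rho(j)\le\bar\ell(1)-1\le0$, so (B7) holds at those indices.

For $j\le m$, put $\tau=mT(m)\ge1$. By (B1), $1-\sigma=c/\tau$ and $jT(j)\ge\tau$, so $h_\sigma(j)=b+c/j$. It suffices to show that

$$\varphi(j)=bj+c-K\big(bj+(1-\rho)\,jT(j)\big)\ge0\qquad(1\le j\le m).$$

The sequence $jT(j)=1+\sum_{i\ge1}1/((j+1)\cdots(j+i))$ is convex, so $\varphi$ is concave. At the left endpoint, $\varphi(1)=1-K\bar\ell(1)\ge0$. At the right endpoint, the identity $K(1-\rho)=1-\sigma-(K-1)bm$ gives

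$$\varphi(m)=(\tau-1)(K-1)\,bm\ge0 .$$

Thus (B7) holds, and $L_m\le1/(e\,m!)$. $\square$

## Appendix C: Proof of Theorem 2

Here $b=0$, $\omega_j=1$, and $V_1$ is the covering function.

*Part 1: Lower Bound.* Fix $m$, and put $\alpha=f_S(m+1)$ and $M=\max\{S,1+\alpha\}$. The rule $f_S$ is nonincreasing and satisfies $\langle j\rangle f_S(j)\le S$. By Lemma 3(a),

$$\langle j\rangle f_S(j)+(\alpha-f_S(j+1))^+\le\max\{S,\ 1+\alpha\}=M .$$

The other hypotheses of Proposition 1 are immediate because $b=0$. Hence $\mathrm{PoA}^m(\mathcal F[f_S])\ge P_m(S)$ on $\mathcal W_1$, for every $m$.

*Part 2: Upper Bound.* Take a design of any of the three kinds, and let $\rho_m$ be as in Lemma 4. That lemma, with $k=m$ and then with general $k$, gives

$$\rho_m\le\frac{T(m+1)}{1+T(m+1)},\qquad s_k\,\rho_m\le T(m+1),\quad\text{where }s_k=\frac{\langle k+1\rangle\rho_k}{1-\rho_k}.\tag{C1}$$

Define $S=\max\{S_0,\sup_ks_k\}$. The first inequality and (B1) give $s_k\le\langle k+1\rangle T(k+1)=1+T(k+2)\le T(1)$. So $S\in[S_0,T(1)]$.

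From $s_m\le S$ and the first inequality in (C1), we obtain $\rho_m/(1-\rho_m)\le f_S(m+1)$. Equivalently,

$$\rho_m\le\frac{f_S(m+1)}{1+f_S(m+1)}.$$

Since $S_0\le1+T(m+1)$, the two inequalities in (C1) together give $S\rho_m\le T(m+1)$. Moreover,

$$\rho_m\le\frac{T(m+1)}{1+T(m+2)}=\frac1{\langle m+1\rangle}.$$

Hence $\rho_m\le f_S(m+1)/S$ as well. Combining the two bounds gives $\rho_m\le P_m(S)$, which proves (ii).

*Part 3: Pareto-Optimality.* For $S\in[S_0,T(1)]$, we have $P_0(S)=S/(1+S)$, which is strictly increasing in $S$. As $m\to\infty$, (B1) gives

$$\frac{f_S(m+1)}{T(m+1)}=\min\Big\{1,\frac S{1+T(m+2)}\Big\}\to1,\qquad\max\{S,\ 1+f_S(m+1)\}\to S .$$

Therefore $P_m(S)/T(m+1)\to1/S$, which is strictly decreasing in $S$. This proves (iii).

Finally, apply (ii) to $\mathcal F[f_S]$ itself. Together with Part 1, it gives an $S'$ such that, for all $m$, the guarantees of this design on $\mathcal W_1$ and on covering games both lie between $P_m(S)$ and $P_m(S')$. By (iii), $S'=S$, which proves (i). $\square$

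## References

1. Chandan R, Paccagnan D, Marden JR (2021) Tractable mechanisms for computing near-optimal utility functions. In: Proceedings of AAMAS 2021. arXiv:2102.04542
2. Ferguson BL, Marden JR (2022) Robust utility design in distributed resource allocation problems with defective agents. Dyn Games Appl. https://doi.org/10.1007/s13235-022-00470-y
3. Gairing M (2009) Covering games: approximation through non-cooperation. In: Internet and network economics, pp 184–195
4. Hill C, Collins B, Brown PN (2026) Randomization to balance performance under nominal and compromised communication. arXiv:2610.31957
5. Konda R, Chandan R, Grimsman D, Marden JR (2021) Balancing asymptotic and transient efficiency guarantees in set covering games. arXiv:2106.04031
6. Marden JR, Roughgarden T (2014) Generalized efficiency bounds in distributed resource allocation. IEEE Trans Autom Control 59(3)
7. Paccagnan D, Chandan R, Marden JR (2018) Utility design for distributed resource allocation, Part I: characterizing and optimizing the exact price of anarchy. arXiv:1807.01333
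8. Ramaswamy V, Paccagnan D, Marden JR (2017) Multiagent maximum coverage problems: the trade-off between anarchy and stability. arXiv:1710.01409
9. Rosenthal RW (1973) A class of games possessing pure-strategy Nash equilibria. Int J Game Theory 2:65–67
10. Roughgarden T (2012) Intrinsic robustness of the price of anarchy. Commun ACM 55(7):116–123
11. Singh V, Brown PN (2026) Deriving the pure price of anarchy for networked resource allocation games. arXiv:2609.12077
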